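# A Counting Proof of Polynomial Interaction Complexity for Only-Costly-Observable MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In an Only-Costly-Observable MDP (OCOMDP), the state is revealed only by one costly action, which may also disturb it. Fox and Tennenholtz showed that polynomially many steps in an unknown OCOMDP suffice to compete with the best blind policy. We give a short and complete proof of this guarantee, using a simpler algorithm and the pigeonhole principle.

## Introduction

An Unobservable Markov Decision Process (UMDP) describes an agent which acts and earns rewards without ever seeing the state of its environment. Such an agent can learn nothing. An OCOMDP gives it one more action, which reveals the state for a price. This action has its own unknown effect on the environment, so the agent can't watch the state change along a blind sequence of actions. It can only repeat the sequence many times, and interrupt it at different points.

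Fox & Tennenholtz (2007) proved that this is enough for learning with polynomial *interaction complexity*, that is, with polynomially many actions. Their algorithm, UR-MAX, keeps for each action an affinely independent set of estimated beliefs, which it maintains by projections and exchanges. Progress is measured by the dimension and the volume of the convex hull of this set. Planning takes place in an auxiliary process, which jumps to a fictitious state when the belief leaves a known region. The analysis must keep the empirical, real and hypothetical beliefs within nested versions of that region.

We prove the guarantee of their main theorem (their Theorem 5) with the same inputs, hypotheses and benchmark. Part of the simplification lies in the algorithm: we replace UR-MAX, rather than analyze it again. The new algorithm, UR-FIT, chooses the most optimistic model which fits its records, and tests that model along its best plan. A model which fails the test leaves behind one new record.

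The difficulty is to bound the number of failed tests, and our observation is that this is a matter of counting. Empirical distributions are integer vectors divided by the sample size, so their subset sums take few values. In any long enough list of them, one is therefore *exactly* a sum of earlier ones with coefficients in $\{-1,0,1\}$. By linearity, a model which fits the earlier ones can't fail on it.

Most of the ingredients have earlier sources. The phases, the sampling of prefixes, the concatenation of optimal blind policies and the final accounting follow Fox & Tennenholtz. The loop of optimism, testing and elimination is that of Jiang et al. (2017) and, for models, Sun et al. (2019), who bound its length by volumes of ellipsoids. The step-by-step comparison of two models is a form of the simulation lemma (Kearns & Singh 1998). Counting subset sums is classical (see Lev & Yuster (2011)), and Kane et al. (2017) used it in active learning to infer the label of one point from queries on others.

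We note that later work on partial observability offers another approach. Liu et al. (2023) learn episodic POMDPs in which a few known action sequences distinguish between state distributions, as the observation action does here. Their analysis goes through predictive state representations, likelihood bounds and an elliptical potential lemma. The only outside result used below is Hoeffding's inequality.

The next section fixes the models and the notation. We then present UR-FIT, prove its guarantee, and end by comparing it with UR-MAX.

## Models

Distributions on states, or *beliefs*, are row vectors, and $b_s$ is the point mass at $s$. We write $\|\cdot\|$ for the $L_1$ norm. For every real row vector $z$ and stochastic matrix $R$, we have $\|zR\|\le\|z\|$.

**Definition 1 (UMDP and OCOMDP)** *An UMDP $M=\langle S,A,r,t\rangle$ has finite nonempty sets of states $S$ and actions $A$, rewards $r:S\to[0,1]$, and transitions $t:S\times A\to\Delta(S)$. An OCOMDP $M'=\langle S,A',r,t',C\rangle$ which extends it has*

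- *one additional action $\alpha$, so that $A'=A\cup\{\alpha\}$,*
- *transitions $t':S\times A'\to\Delta(S)$ which agree with $t$ on $S\times A$, and*
- *a cost $C\ge0$ for each use of $\alpha$.*

The process starts at $s_0\sim b_0$ and moves by $s_{i+1}\sim t'(s_i,a_i)$. The agent sees $s_i$ if $a_i=\alpha$, and sees nothing otherwise. A policy $\pi$ chooses each action, possibly at random, from the earlier actions and observations. Its $T$-step return is

$$U_{M'}(b_0,\pi,T)=\mathbf E\,\frac1T\sum_{i=1}^T\left(r(s_i)-C I_{[a_{i-1}=\alpha]}\right).$$

For policies which never take $\alpha$, the same expression defines $U_M$. Given a horizon $T$, the learner competes with

$$U^*=\min_b\max_\pi U_M(b,\pi,T).$$

It doesn't know $t'$, and it has no way to reset the environment.

The next two definitions use integers $L$ and $K$, which are set by the algorithm.

**Definition 2 (Models and Plans)** *A model is a family $Q=(Q_a)_{a\in A'}$ of stochastic $S\times S$ matrices. The real model $P$ is given by $P_a(s,\cdot)=t'(s,a)$. A plan is a sequence $w=(w_1,\dots,w_L)$ with $w_1=\alpha$ and $w_2,\dots,w_L\in A$. Its beliefs and its value in $Q$, from a state $\sigma$, are*

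$$q_0=b_\sigma,\qquad q_i=q_{i-1}Q_{w_i},\qquad V_Q(\sigma,w)=\sum_{i=1}^L q_i\cdot r.$$

*Its beliefs in $P$ are denoted by $p_i$.*

**Definition 3 (Histograms and Records)** *A histogram is a belief whose entries are multiples of $1/K$. A record is a triple $(x,a,y)$, where $x$ and $y$ are histograms and $a\in A'$. The error of a model $Q$ on this record is $\|xQ_a-y\|$.*

## UR-FIT

The algorithm runs in phases of $L+1$ steps. Each phase opens with $\alpha$, which reveals a state $\sigma$. Every state has its own copy of the procedure Learn, which advances only in phases that open in that state.

Learn$(\sigma)$ gathers information by experiments, one per phase. In the *experiment* $(w,i)$, for a plan $w$ and $1\le i\le L$, the agent follows the opening $\alpha$ with $w_2,\dots,w_i$ and then takes $\alpha$ again. The outcome is the state which is then observed, and its distribution is $p_i$. Once Learn$(\sigma)$ has returned a plan $w^\sigma$, that plan is used in every phase which opens in $\sigma$.

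We assume that $\epsilon\le1$, since a larger margin can be replaced by 1.

> **UR-FIT$(S,A,r,C,T,\epsilon)$:**
>
> 1. Set $n=|S|$, $k=|A'|$, and
>    - $L=\left\lceil\frac{8(C+2)}{\epsilon T}\right\rceil T+1$, the length of a plan,
>    - $m=10n\lambda$, where $\lambda=\left\lceil\log_2\frac{nkL}{\epsilon}\right\rceil$, the bound on records per action,
>    - $\gamma=\frac{\epsilon}{4L}$, the threshold of the test,
>    - $\eta=\frac{\gamma}{4m}$, the sampling accuracy,
>    - $K=\left\lceil\frac{2m}{\eta^2}\right\rceil$, the sample size, and
>    - $J=\left\lceil\frac{4nkmLK}{\epsilon}\right\rceil$, the number of phases.
> 2. In each of $J$ phases, take $\alpha$ and observe $\sigma$.
>    - If Learn$(\sigma)$ hasn't returned, *explore*: perform its next experiment.
>    - Otherwise, *exploit*: take the remaining actions of $w^\sigma$.
>    - Pad the phase to $L+1$ steps with a fixed action of $A$.

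> **Learn$(\sigma)$:**
>
> Start with an empty list $D$ of records, and repeat for at most $km$ rounds:
>
> 1. Call a model a *candidate* if its error on every record in $D$ is at most $2\eta$. Choose a candidate $Q$ and a plan $w$ which together maximize $V_Q(\sigma,w)$.
> 2. Set $x_0=b_\sigma$. For $1\le i\le L$, perform the experiment $(w,i)$ $K$ times, and let $x_i$ be the empirical distribution of the outcomes.
> 3. If the error of $Q$ is at most $\gamma$ on all the records $(x_{i-1},w_i,x_i)$, $1\le i\le L$, return $w$. Otherwise, append to $D$ one of them on which the error exceeds $\gamma$.
>
> If the candidates or the rounds run out, return an arbitrary plan.

The maximum in line 1 exists whenever there is a candidate, because the candidates form a compact set and the plans a finite one. All free choices are made by a fixed rule.

Two inequalities explain the choice of $m$:

$$(mK+1)^n<2^m,\qquad\qquad nkmL\cdot2^ne^{-m}\le\frac\epsilon4. \tag{1}$$

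To check them, note that $L\ge17$ and $k\ge2$, so $\lambda\ge6$ and $m\le n2^\lambda\le2^{2\lambda}$. Hence $1/\eta=16mL/\epsilon\le2^{2\lambda+4}$ and $K\le2^{6\lambda+9}$. Thus $mK+1\le2^{8\lambda+10}<2^{10\lambda}$, which gives the first inequality. The left side of the second is at most $\epsilon\,2^{3\lambda+n-10n\lambda}\le\epsilon/4$.

## Analysis

**Theorem 4 (UR-FIT Correctness)** *For every OCOMDP $M'$ extending an UMDP $M$, every initial distribution $b_0$, every horizon $T$ and every margin $\epsilon>0$, the policy $\bar\pi$ of* UR-FIT *runs for*

$$\bar T=poly\left(T,\frac1\epsilon,|M|,C\right)$$

*steps, and satisfies*

$$U_{M'}(b_0,\bar\pi,\bar T)\ge\min_b\max_\pi U_M(b,\pi,T)-\epsilon.$$

The first claim holds because $\bar T=J(L+1)=O(n^5kL^4\lambda^4/\epsilon^3)$ and $L\le T+1+8(C+2)/\epsilon$. For the second, we show that the histograms are likely to be accurate, that some model then passes its test, and that the plan of that model is nearly optimal.

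It is convenient to generate the randomness in advance. Give each $\sigma$ its own sequence of independent random seeds, and let the $j$th phase which opens in $\sigma$ draw its transitions from the $j$th seed. By the Markov property, this doesn't change the distribution of the process. The run of Learn$(\sigma)$ depends only on the seeds of $\sigma$, so it is defined to its end even if the interaction stops earlier.

We say that *sampling succeeds* if $\|x_i-p_i\|\le\eta$ for every $i$, in every round of these $n$ complete runs.

**Lemma 5 (Sampling)** *Sampling succeeds with probability at least $1-\frac\epsilon4$.*

**Proof** Hoeffding's inequality (1963) states that the average of $K$ independent variables in $[0,1]$ exceeds its mean by more than $u>0$ with probability at most $e^{-2Ku^2}$.

We always have $x_0=p_0$. For $i\ge1$, given the earlier rounds of its run, $x_i$ is the empirical distribution of $K$ independent draws from $p_i$. Since

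$$\|x_i-p_i\|=2\max_{B\subseteq S}\big(x_i(B)-p_i(B)\big),$$

this distance exceeds $\eta$ with probability at most $2^ne^{-K\eta^2/2}\le2^ne^{-m}$. At most $nkmL$ histograms are sampled, so the union bound and (1) give the claim. ■

**Lemma 6 (Signed Sums)** *For any histograms $z_1,\dots,z_m$, there are an index $j$ and coefficients $c_i\in\{-1,0,1\}$ such that $z_j=\sum_{i<j}c_iz_i$.*

**Proof** Each of the $2^m$ subset sums of the sequence lies in $\{0,\frac1K,\frac2K,\dots,m\}^n$. By (1), this set has fewer than $2^m$ elements, so two different sets of indices give the same sum. Cancel their common terms, and solve for the remaining term of largest index. ■

**Lemma 7 (Passing the Test)** *If sampling succeeds, then in every run of* Learn, *$P$ is always a candidate, and a plan is returned in line 3.*

**Proof** Since $p_{i-1}P_{w_i}=p_i$, the error of $P$ on any record formed in line 3 is

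$$\|x_{i-1}P_{w_i}-x_i\|\le\|(x_{i-1}-p_{i-1})P_{w_i}\|+\|p_i-x_i\|\le2\eta.$$

So $P$ is always a candidate.

Suppose that each of the $km$ rounds appends a record. Then some $m$ of these records share an action $a$. List them in the order of their addition as $(z_1,a,y_1),\dots,(z_m,a,y_m)$, and write $z_j=\sum_{i<j}c_iz_i$ by Lemma 6.

Let $Q$ be the model chosen in the round which appended $(z_j,a,y_j)$. For $i<j$, both $z_iQ_a$ and $z_iP_a$ are within $2\eta$ of $y_i$, so $\|z_i(Q_a-P_a)\|\le4\eta$. Therefore

$$\|z_jQ_a-y_j\|\le\sum_{i<j}\|z_i(Q_a-P_a)\|+\|z_jP_a-y_j\|\le4(m-1)\eta+2\eta<\gamma.$$

But this record was appended because the error of $Q$ on it exceeds $\gamma$, a contradiction. ■

**Lemma 8 (Returned Plans)** *If sampling succeeds, then for every $\sigma\in S$,*

$$V_P(\sigma,w^\sigma)\ge(L-1)U^*-(L+1)\frac\epsilon4.$$

**Proof** A $T$-step policy in an UMDP is a mixture of fixed action sequences. So from every belief, some sequence in $A^T$ earns an expected total reward of at least $TU^*$. Build a plan $w^*$ by following $\alpha$ with $(L-1)/T$ such sequences, each chosen for the real belief at which it starts. Then $V_P(\sigma,w^*)\ge(L-1)U^*$.

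Let $Q$ and $w=w^\sigma$ be chosen in the last round of Learn$(\sigma)$. By Lemma 7, $P$ was a candidate in that round, so

$$V_Q(\sigma,w)\ge V_P(\sigma,w^*)\ge(L-1)U^*.$$

By the same lemma, $Q$ passed the test, so

$$\|q_i-x_i\|\le\|(q_{i-1}-x_{i-1})Q_{w_i}\|+\|x_{i-1}Q_{w_i}-x_i\|\le\|q_{i-1}-x_{i-1}\|+\gamma.$$

As $q_0=x_0$, we get $\|q_i-p_i\|\le i\gamma+\eta\le(L+1)\gamma$ for all $i\le L$. Rewards lie in $[0,1]$, and hence

$$V_Q(\sigma,w)-V_P(\sigma,w)\le L(L+1)\gamma=(L+1)\frac\epsilon4.\qquad■$$

It remains to add up the rewards and the costs.

**Proof (Theorem 4: UR-FIT Correctness)** Let $Z_j=V_P(\sigma,w^\sigma)/(L+1)$ if phase $j$ opens in $\sigma$ and exploits, and let $Z_j=0$ if it explores. Given the history through the opening observation of phase $j$, the expected average reward in that phase, before costs, is at least $Z_j$. Each phase takes $\alpha$ at most twice, so

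$$U_{M'}(b_0,\bar\pi,\bar T)\ge\mathbf E\left[\frac1J\sum_{j=1}^JZ_j\right]-\frac{2C}{L+1}.$$

Each of the $n$ copies of Learn performs at most $kmLK$ experiments, so at most $\frac\epsilon4J$ phases explore. If sampling succeeds, Lemma 8 shows that every other phase has $Z_j\ge v$, where

$$v=\max\left\{0,\;U^*-\frac\epsilon4-\frac2{L+1}\right\}\le1.$$

In all cases $Z_j\ge0$. By Lemma 5, the expectation above is thus at least $(1-\frac\epsilon4)^2v\ge v-\frac\epsilon2$. Since $L\ge8(C+2)/\epsilon$,

$$U_{M'}(b_0,\bar\pi,\bar T)\ge U^*-\frac{3\epsilon}4-\frac{2C+2}{L+1}\ge U^*-\epsilon.\qquad■$$

## Discussion

### Comparison with UR-MAX

Both proofs express a new belief through old ones, with coefficients small enough to keep the sampling error under control. UR-MAX obtains such coefficients by maintaining a basis, and exchanging one of its elements whenever a coefficient grows too large. Lemma 6 shows that no maintenance is needed if the list may be longer than a basis by a logarithmic factor. This removes the projections, the exchanges and the volume potential.

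The coefficients appear only in the proof, and UR-FIT never decides whether a belief is known. This removes the known regions, the fictitious state and the auxiliary process. Optimism follows from the single fact that the real model is a candidate.

The interaction bound also improves. Our $L$ is the phase length of UR-MAX, whose parameters give $\tilde O(n^6kL^6/\epsilon^3)$ steps, where $\tilde O$ hides logarithmic factors. UR-FIT takes $\tilde O(n^5kL^4/\epsilon^3)$ steps.

### Computation

The theorem, here as in Fox & Tennenholtz (2007), bounds interaction and not running time. Planning is NP-hard even in a known UMDP (Papadimitriou & Tsitsiklis 1987). Still, UR-FIT solves a larger optimization problem than UR-MAX does, since it searches over models as well as plans.

This search can be made finite. In line 1 of Learn, allow only models whose rows are histograms, and raise the tolerance to $2\eta+\eta^2$. At most $(K+1)^{n^2k}k^L$ pairs then have to be examined.

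The proof changes only slightly. Rounding the rows of $P$ to histograms moves each by at most $n/K\le\eta^2$. When sampling succeeds, the rounded model is therefore always a candidate, and its values are within $L^2\eta^2\le1$ of the real ones. The bound in Lemma 7 becomes $(m-1)(4\eta+\eta^2)+2\eta$, which is still below $\gamma$ because $m\eta\le1$. The bound in Lemma 8 decreases by at most 1. The last line of the proof of Theorem 4 then has $2C+3$ in place of $2C+2$, and still holds.
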